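\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ea}{\epsilon_{act}}
\newcommand{\es}{\epsilon_{stat}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\begin{frontmatter}

\title{A Multilevel Inner Approximation Algorithm for Path-Constrained Dynamic Optimization with Exact Stationarity and Optimal Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An inner approximation algorithm is developed that locates a strictly feasible approximate KKT point of a path-constrained dynamic optimization problem with one local solve of a smooth nonlinear program. It requires a Slater control, but neither bounded multipliers nor any further constraint qualification. The path constraint is restricted at the dyadic time points by margins that decrease with the dyadic level, and the restrictions are merged into one smooth upper bound function. The gradient of this function is exactly a convex combination of path constraint gradients, so the approximation causes no stationarity error. Given a bound on the $q$th time derivative of the constraint, the function and its gradient are evaluated exactly from $O(\ea^{-1/q})$ time points, where $\ea$ is the activity tolerance. This count does not depend on the stationarity tolerance, which may be zero. A matching lower bound holds for all deterministic methods, whereas exact stationarity on a mesh chosen in advance requires $\Omega(\ea^{-1/2})$ points. An example shows that the recent Taylor-Bernstein algorithm can run forever under the same assumptions.
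\end{abstract}

\end{frontmatter}

\section{Introduction}
Operating limits in chemical processes, robots and vehicles must hold at every instant, and they enter dynamic optimization as path constraints \cite{Biegler}. Once the control is parameterized, the problem has finitely many variables and a continuum of inequalities. A numerical method inspects only finitely many time points, and its cost grows with their number. It is therefore important to know how few time points are enough to guarantee both feasibility and first-order optimality.

Direct methods impose the constraint on a mesh and pass the result to a nonlinear programming (NLP) solver. The multipliers then refer to true constraint gradients, but the violation between mesh points is in general of second order in the mesh width, however smooth the data are \cite{Still}. Accuracy $\epsilon$ thus takes about $\epsilon^{-1/2}$ points. The working-set methods of \cite{ZT,LT} reduce the number of gradients needed on such a mesh by concentrating on nearly active local maximizers, but they still scan the constraint values on the mesh.

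Several approaches guarantee feasibility in continuous time. Validated integration is combined with branch and bound in \cite{ZS}, and a barrier function is combined with subdivision for collision constraints in \cite{Zhang}. The right-hand side restriction of \cite{Mitsos} is adapted in \cite{FFCM} to reach an approximate KKT point in finitely many iterations, under the assumption that the multipliers of all subproblems stay bounded. For general semi-infinite programs, the penalty method of \cite{BT} has stationary cluster points if the penalties stay bounded or a constraint qualification holds. Explicit complexity bounds are given in \cite{M25,M26}. They concern approximately feasible points and need concavity or a Polyak-{\L}ojasiewicz condition in the index variable, which a path constraint does not usually satisfy as a function of time.

Inner approximation methods replace the constraint by an upper bound on each subinterval, obtained from convexification \cite{FS} or from interval Taylor models \cite{FJ}. The closest work is that of Chang, Jiang, Li and Fu \cite{CJLF}, who bound the Taylor polynomial by its Bernstein coefficients and smooth their maximum by the Log-Sum-Exp function. Their main result \cite[Theorem~2]{CJLF} gives finite termination at a feasible KKT point with positive tolerances $\es$ and $\ea$, under a Slater condition and the bounded multiplier assumption of \cite{FFCM}. The proof is a compactness argument and bounds neither the number of NLP solves nor the number of subintervals. The multiplier assumption is needed because the gradient of the upper bound only approximates a path constraint gradient, and the discrepancy is scaled by the multiplier.

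Thus point constraints have exact gradients but only second-order accuracy, while Taylor models have a high-order remainder but inexact gradients. This paper obtains both advantages at once. We use point constraints on a fine dyadic mesh and give the coarser points larger margins. A fine point can then be active only if the constraint has a peak nearby, and a smooth function has few such peaks. The Taylor-Bernstein bound of \cite{CJLF} is used only to discard inactive points and is never differentiated. The contributions are the following.

$\bullet$ A smooth upper bound function is constructed whose overestimation is less than $\epsilon$ and whose gradient is a convex combination of path constraint gradients at $\epsilon$-maximizers (Theorem~\ref{th1}). It is evaluated exactly from $O(\epsilon^{-1/q})$ time points, and from $O(\log(1/\epsilon))$ points at controls where the maxima are isolated and nondegenerate (Theorem~\ref{th2}).

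$\bullet$ The convergence theorem of \cite{CJLF} is strengthened (Theorem~\ref{th3}). The multiplier assumption is removed, one NLP solve suffices, $\es=0$ is allowed, and every function evaluation uses $O(\ea^{-1/q})$ time points. The algorithm of \cite{CJLF} itself need not terminate without the multiplier assumption (Example~1).

$\bullet$ The order $\ea^{-1/q}$ is shown to be optimal, and to be out of reach for meshes chosen in advance when $\es$ is small (Theorem~\ref{th4}).

Section~2 states the problem and recalls the Bernstein form. Section~3 constructs the upper bound function and analyzes its evaluation. Section~4 gives the algorithm, its convergence and the lower bounds. Section~5 contains two examples, and Section~6 concludes.

\section{Problem Statement and Preliminaries}
\subsection{Problem Statement}
The problem under study is
\begin{equation}\label{P}
\begin{split}
\min_{u\in U}\quad&\Phi(x(t_f))\\
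\mathrm{s.t.}\quad&\dot x(t)=f(x(t),u),\quad x(t_0)=x_0,\\
&h(x(t),u)\le0,\quad t\in I=[t_0,t_f],
\end{split}
\end{equation}
where $U\subset\mathbb R^{n_u}$ is nonempty and compact, and $f$, $h$, $\Phi$ are smooth. We take $h$ to be scalar. Several constraints and piecewise controls are covered in Remark~\ref{rem:multi}.

\begin{assumption}[\cite{CJLF}]\label{as1}
For some $K_f>0$, $\|f(x,u)\|\le K_f(1+\|x\|)$ for all $x$ and all $u\in U$.
\end{assumption}

The state $x(t;u)$ then exists on $I$, and the functions $J(u)=\Phi(x(t_f;u))$ and $h(u,t)=h(x(t;u),u)$ are smooth for $u$ in a neighborhood of $U$. Put $M(u)=\max_{t\in I}h(u,t)$. As in \cite{CJLF}, integration and arithmetic are treated as exact, and for some Taylor order $q\ge3$ a constant $B>0$ is available with
\begin{equation}\label{B}
|\partial_t^qh(u,t)|\le B\quad\text{on }U\times I.
\end{equation}

We call $u\in U$ an \emph{$(\es,\ea)$-KKT point} if there are $t_1,\dots,t_{n_u}\in I$ and $\lambda_1,\dots,\lambda_{n_u}\ge0$ such that
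\begin{align}
&\dist\Big(-\nabla J(u)-\sum_i\lambda_i\nabla_uh(u,t_i),\ \cN_U(u)\Big)\le\es,\label{K1}\\
&\lambda_ih(u,t_i)\in[-\lambda_i\ea,0]\quad\text{for all }i,\label{K2}\\
&h(u,t)\le0\quad\text{for all }t\in I.\label{K3}
\end{align}
Here $\cN_U(u)$ is the regular normal cone, that is, the set of $n$ with $n^T(v-u)\le o(\|v-u\|)$ as $v\to u$ in $U$. At interior points of $U$ it equals $\{0\}$, and \eqref{K1}--\eqref{K3} are the termination conditions of \cite{CJLF}. On the boundary it supplies the multipliers of the control bounds.

\subsection{Preliminaries}
An interval $T$ has length $\Delta(T)$ and midpoint $c(T)$. A polynomial $P$ of degree at most $r$ has unique Bernstein coefficients $b_0,\dots,b_r$ on $T=[\underline T,\overline T]$, defined by
\[
P(\underline T+\tau\Delta(T))=\sum_{j=0}^rb_j\binom rj\tau^j(1-\tau)^{r-j}.
\]
They depend linearly on $P$ and have the following classical properties \cite{Farouki,MRR}.
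\begin{itemize}
\item[(B1)] $P\le\max_jb_j$ on $T$, $b_0=P(\underline T)$ and $b_r=P(\overline T)$.
\item[(B2)] The coefficients of $P'$ in degree $r-1$ are $r(b_{j+1}-b_j)/\Delta(T)$.
\item[(B3)] For $i\le r$, the coefficients of $(t-c(T))^i$ have absolute value at most $(\Delta(T)/2)^i$.
\item[(B4)] In any finite partition of an interval, there are at most $r$ subintervals on which $P$ has both a positive and a negative coefficient.
\end{itemize}
For (B3), the coefficients in degree $i$ are $\pm(\Delta(T)/2)^i$, and raising the degree takes convex combinations. For (B4), de Casteljau's algorithm turns the coefficient list of an interval into the joined lists of two subintervals by inserting convex combinations of adjacent entries and deleting entries. Neither operation adds sign changes, and the initial list has at most $r$ of them.

A \emph{cell of level $\ell$} is one of the $2^\ell$ equal closed subintervals of $I$. Its length is $\Delta_\ell=2^{-\ell}\Delta(I)$. A \emph{node} is an endpoint of a cell, and its level is the least level of such a cell. Nodes in the interior of a cell of level $\ell$ have level greater than $\ell$.

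\section{Construction of a Multilevel Upper Bound Function}
This section defines one upper bound function for the whole horizon and shows that few of its terms ever need to be computed.

\subsection{Upper Bound Function and Its Gradient}
Fix $\epsilon>0$. The Taylor remainder on a cell of level $\ell$ is bounded by $R_\ell=\frac B{q!}(\Delta_\ell/2)^q$. Let $m\ge0$ be the least level with $R_m\le\epsilon/16$. By minimality,
\begin{equation}\label{m}
2^m\le\max\Big\{1,\ \Delta(I)\Big(\frac{16B}{q!\,\epsilon}\Big)^{1/q}\Big\}.
\end{equation}
Each level $\ell$ is given a \emph{margin} $\sigma_\ell$ and a \emph{smoothing width} $g_\ell$:
\[
\sigma_\ell=\frac{\epsilon}{k+1},\qquad g_\ell=\frac{\epsilon}{2(k+1)(k+2)},\qquad k=\max\{\ell-m,0\}.
\]
For a node $t$ of level $\ell$ we write $\sigma(t)=\sigma_\ell$ and $g(t)=g_\ell$. Since $(k+1)(k+2)\le2\cdot4^k$, we have
\begin{equation}\label{gap}
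\sigma_{\ell+1}=\sigma_\ell-2g_\ell,\qquad R_\ell\le g_\ell/4\qquad(\ell\ge m).
\end{equation}
The sequences $\sigma_\ell$, $g_\ell$ and $\sigma_\ell-g_\ell$ are nonincreasing. The finest level needed is
\begin{equation}\label{L}
L=m+K,\qquad K=\Big\lceil\log_2\Big(1+\frac{24A}\epsilon\Big)\Big\rceil,\qquad
A=\max_{U\times I}\sum_{i=2}^{q-1}\frac{|\partial_t^ih|}{i!}\Big(\frac{\Delta(I)}2\Big)^i.
\end{equation}
Algorithms~\ref{alg1} and \ref{alg2} below do not need to know $A$ or $L$.

Let $\cD$ be the set of nodes of level at most $L$, fix an integer $p\ge3$, and write $y_+=\max\{y,0\}$. The upper bound function $H(u)$ is defined as the solution $s$ of
\begin{equation}\label{H}
\sum_{t\in\cD}\left(\frac{(h(u,t)+\sigma(t)-s)_+}{g(t)}\right)^p=1.
\end{equation}
The left side is continuous in $s$, goes from $+\infty$ to $0$, and is strictly decreasing while positive, so the solution exists and is unique. Normalized truncated powers of this kind are used in sparse variants of the softmax map \cite{PNM}. The new ingredient is the dependence of the margins on the level.

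Put $z_t=(h(u,t)+\sigma(t)-H(u))_+/g(t)$, and call the node $t$ \emph{active} if $z_t>0$. Since $z_t\le1$,
\begin{equation}\label{low}
h(u,t)+\sigma(t)-g(t)\le H(u)\qquad(t\in\cD).
\end{equation}

For $u\in U$ and a cell $T$ of level $\ell$, let $P_T$ be the Taylor polynomial of degree $q-1$ of $h(u,\cdot)$ at $c(T)$, with Bernstein coefficients $b_0,\dots,b_{q-1}$ on $T$. Define
\[
V(T)=\max_jb_j+R_\ell,\qquad \kappa(T)=V(T)+\sigma_{\ell+1},\qquad e(T)=\max_jb_j-\max\{b_0,b_{q-1}\}.
\]
Here $V(T)$ is the Taylor-Bernstein bound of \cite{CJLF} before smoothing. The number $\kappa(T)$ adds the largest margin of an interior node, and $e(T)$ is the height of an interior peak in the coefficient list.

\begin{lemma}\label{lem1}
Let $u\in U$, and let $T$ be a cell of level $\ell$ with set of endpoints $\partial T$.
\begin{itemize}
\item[(i)] $\max_Th(u,\cdot)\le V(T)\le\max_{\partial T}h(u,\cdot)+e(T)+2R_\ell$, and $e(T)\le2A4^{-\ell}$.
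\item[(ii)] If $\ell\ge m$ and $e(T)\le g_\ell/2$, then
\begin{equation}\label{prune}
\kappa(T)\le\max_{t\in\partial T}\{h(u,t)+\sigma(t)-g(t)\}.
\end{equation}
\item[(iii)] Inequality \eqref{prune} holds for every cell of level $L$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) On $T$ we have $|h(u,\cdot)-P_T|\le R_\ell$, so (B1) gives both bounds on $V(T)$. The affine part of $P_T$ has monotone coefficients by (B2). By (B3), the terms of degree at least two change each coefficient by at most $A4^{-\ell}$. Hence $e(T)\le2A4^{-\ell}$.

(ii) By (i) and \eqref{gap},
\[
\kappa(T)\le\max_{\partial T}h(u,\cdot)+g_\ell+\sigma_{\ell+1}=\max_{\partial T}h(u,\cdot)+\sigma_\ell-g_\ell.
\]
Both endpoints have level at most $\ell$, so $\sigma_\ell-g_\ell\le\sigma(t)-g(t)$ for $t\in\partial T$.

(iii) Using $24A\le2^K\epsilon$ and $(K+1)(K+2)\le3\cdot2^K$, we get $e(T)\le2A4^{-K}\le2^{-K}\epsilon/12\le g_L/2$. Now apply (ii).
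\end{proof}

\begin{theorem}\label{th1}
The function $H$ is twice continuously differentiable near $U$. For every $u\in U$,
\begin{equation}\label{err}
0<H(u)-M(u)<\epsilon,
\end{equation}
and
\begin{equation}\label{grad}
\nabla H(u)=\sum_{t\in\cD}w_t\nabla_uh(u,t),\qquad
w_t=\frac{z_t^{p-1}/g(t)}{\sum_{t'\in\cD}z_{t'}^{p-1}/g(t')}.
\end{equation}
The weights are nonnegative and sum to one, and $w_t>0$ implies $h(u,t)>H(u)-\epsilon$.
\end{theorem}
\begin{proof}
The left side of \eqref{H} is $C^2$ in $(u,s)$ because $p\ge3$. At the solution its derivative in $s$ is $-p\sum_tz_t^{p-1}/g(t)<0$. The implicit function theorem gives the smoothness of $H$ and formula \eqref{grad}.

If $w_t>0$, then $t$ is active, so $h(u,t)>H(u)-\sigma(t)\ge H(u)-\epsilon$. At least one node is active, which proves the upper bound in \eqref{err}. For the lower bound, take a cell $T$ of level $L$ that contains a maximizer of $h(u,\cdot)$. Lemma~\ref{lem1}(i), (iii) and \eqref{low} give $M(u)+\sigma_{L+1}\le\kappa(T)\le H(u)$.
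\end{proof}

\subsection{Evaluation Cost Analysis}
Summing \eqref{H} over all of $\cD$ would be expensive. Algorithm~\ref{alg1} finds the active nodes by a best-first search, as used in certified global optimization \cite{BCG}. It stops only when all omitted terms are certified to be zero, so the computed function does not jump when the partition changes with $u$.

\begin{algorithm}[htb]
\caption{Exact evaluation of $H(u)$ and $\nabla H(u)$}\label{alg1}
\begin{algorithmic}[1]
\Require control $u\in U$; parameters $\epsilon$, $q$, $B$, $p$.
\State $\Pi\leftarrow\{I\}$ and $S\leftarrow\{t_0,t_f\}$.
\While{$\max_{T\in\Pi}\kappa(T)>\max_{t\in S}\{h(u,t)+\sigma(t)-g(t)\}$}
\State Choose $T\in\Pi$ with the largest $\kappa(T)$, replace it by its two halves, and add $c(T)$ to $S$.
\EndWhile
\State Solve the scalar equation \eqref{H} and evaluate \eqref{grad}, both with $S$ in place of $\cD$.
\end{algorithmic}
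\end{algorithm}

Let $N(u)$ be the number of time points at which Algorithm~\ref{alg1} evaluates $h(u,\cdot)$ or its derivatives. These are $t_0$, $t_f$ and the midpoints of all cells created, so $N(u)=3+2n_b$ after $n_b$ bisections. The corresponding cost in \cite{FJ,CJLF} is the number of subintervals. By Lemma~\ref{lem1}(ii), a cell of level at least $m$ is bisected only if its coefficient list has a peak. The next lemma counts such cells. It applies the sign-change count of the Descartes method for polynomials \cite{MRR,ESY} to Taylor polynomials with different centers.

\begin{lemma}\label{lem2}
Let $u\in U$ and $\theta>0$, and let $Q$ be a cell of level at most $\ell$. The number of cells $T\subseteq Q$ of level $\ell$ with $e(T)>\theta$ is at most
\[
(q-2)\max\Big\{1,\frac{\Delta(Q)}\omega\Big\},\qquad\text{where }\ \omega=\Big(\frac{(q-1)!\,\theta}{B\Delta_\ell}\Big)^{1/(q-1)}.
\]
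\end{lemma}
\begin{proof}
Let $j\ge0$ be the least integer with $2^{-j}\Delta(Q)\le2\omega$. Then $2^j\le\max\{1,\Delta(Q)/\omega\}$. Divide $Q$ into $2^j$ equal blocks. If the blocks are shorter than $\Delta_\ell$, then $Q$ contains fewer than $2^j$ cells of level $\ell$ and we are done. Otherwise each block $W$ is a union of such cells, and it suffices to show that at most $q-2$ of them have $e(T)>\theta$.

Let $y=\partial_th(u,\cdot)$, and let $Y$ be its Taylor polynomial of degree $q-2$ at $c(W)$. Take a cell $T\subseteq W$ of level $\ell$ and put $d=|c(T)-c(W)|$, so that $d+\Delta_\ell/2\le\omega$. Since $P_T'$ is the Taylor polynomial of degree $q-2$ of $y$ at $c(T)$,
\[
P_T'(t)-Y(t)=\sum_{i=0}^{q-2}\frac{(y-Y)^{(i)}(c(T))}{i!}(t-c(T))^i.
\]
Taylor's theorem and \eqref{B} give $|(y-Y)^{(i)}(c(T))|\le Bd^{\,q-1-i}/(q-1-i)!$. By (B3), every Bernstein coefficient of $P_T'-Y$ on $T$, in degree $q-2$, has absolute value at most
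\[
B\sum_{i=0}^{q-2}\frac{d^{\,q-1-i}(\Delta_\ell/2)^i}{(q-1-i)!\,i!}\le\frac{B\omega^{q-1}}{(q-1)!}=\frac\theta{\Delta_\ell}.
\]

Suppose that $e(T)>\theta$. The list $b_0,\dots,b_{q-1}$ then rises by more than $\theta$ and falls by more than $\theta$, each in fewer than $q-1$ steps. By (B2), $P_T'$ has one coefficient above $\theta/\Delta_\ell$ and another below $-\theta/\Delta_\ell$. Hence $Y$ has coefficients of both signs on $T$. The polynomial $Y$ is the same for all cells of $W$, so by (B4) this happens for at most $q-2$ of them.
\end{proof}

\begin{theorem}\label{th2}
For every $u\in U$, Algorithm~\ref{alg1} returns $H(u)$ and $\nabla H(u)$ exactly, and
\begin{equation}\label{N}
N(u)\le56q^2\max\Big\{1,\ \Delta(I)\Big(\frac{16B}{q!\,\epsilon}\Big)^{1/q}\Big\}+2q\Big\lceil\log_2\Big(1+\frac{24A}\epsilon\Big)\Big\rceil.
\end{equation}
If, moreover, $M(u)-h(u,t)\ge\mu\dist(t,Z)^2$ on $I$ for some $\mu>0$ and some finite nonempty set $Z$, then $N(u)\le C|Z|(L+1)=O(\log(1/\epsilon))$, where $C$ depends only on $q$, $A$, $B$, $\Delta(I)$ and $\mu$.
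\end{theorem}
\begin{proof}
\textit{Exactness}: The set $S$ always consists of the endpoints of the cells in $\Pi$, so a cell satisfying \eqref{prune} is never bisected. By Lemma~\ref{lem1}(iii), the loop ends with $S\subseteq\cD$. At that point \eqref{low} gives $\kappa(T)\le H(u)$ for all $T\in\Pi$. A node $t\in\cD\setminus S$ is interior to some $T\in\Pi$, and therefore $h(u,t)+\sigma(t)\le\kappa(T)\le H(u)$. Thus $z_t=0$. It follows that $H(u)$ is the unique solution of the equation restricted to $S$, and that the omitted weights in \eqref{grad} vanish.

\textit{General count}: At most $2^m-1$ cells of level below $m$ are bisected. Let $\ell=m+k$ with $0\le k<K$. By Lemma~\ref{lem1}(ii), a bisected cell of level $\ell$ has $e(T)>g_\ell/2$. We apply Lemma~\ref{lem2} with $\theta=g_\ell/2$. From $R_m\le\epsilon/16$ and $(k+1)(k+2)\le8\cdot2^{k/2}$,
\[
\omega^{-(q-1)}\le\Big(\frac2{\Delta_m}\Big)^{q-1}q(k+1)(k+2)2^{-k-1}\le\Big(\frac2{\Delta_m}\Big)^{q-1}4q\,2^{-k/2}.
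\]
For $q\ge3$ we have $2(4q)^{1/(q-1)}\le2\sqrt{12}<7$. Hence a cell $Q$ of level at most $m$ contains at most
\begin{equation}\label{level}
(q-2)\max\Big\{1,\ 7\,\frac{\Delta(Q)}{\Delta_m}\,2^{-k/(2q-2)}\Big\}
\end{equation}
bisected cells of level $m+k$. The inequality $1-2^{-x}\ge x/2$ on $[0,1]$ gives $\sum_{k\ge0}2^{-k/(2q-2)}\le4(q-1)$. Taking $Q=I$ and summing over $k$, we obtain
\[
n_b\le2^m-1+(q-2)\big(K+28(q-1)2^m\big).
\]
So $N(u)=3+2n_b\le56q^22^m+2qK$, and \eqref{N} follows from \eqref{m} and \eqref{L}.

\textit{Count under quadratic growth}: Some cell of $\Pi$ contains a maximizer of $h(u,\cdot)$, so the chosen cell $T$ has $\kappa(T)\ge M(u)$. If its level is $\ell<m$, then $\epsilon<16R_\ell$, and by Lemma~\ref{lem1}(i) one of its endpoints $t$ satisfies
\[
\mu\dist(t,Z)^2\le\epsilon+2A4^{-\ell}+2R_\ell\le(2A+18R_0)4^{-\ell}.
\]
Thus $T$ lies within a constant multiple of $\Delta_\ell$ of $Z$. Only $O(|Z|)$ cells are bisected at each level below $m$, and only $O(|Z|)$ cells of level $m$ are created. By \eqref{level}, each of the latter contains at most $7(q-2)$ bisected cells of each level from $m$ to $L-1$.
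\end{proof}

\begin{remark}
Since \eqref{N} is explicit in $q$, the order may be adapted to $\epsilon$. For analytic data, with $|\partial_t^ih|\le C_0\,i!\,\varrho^{-i}$ for all $i$, take $q=\max\{3,\lceil\log_2(16C_0/\epsilon)\rceil\}$. Then $2^m=O(1)$ and $\log(1+A)=O(q)$, so $N(u)=O(\log^2(1/\epsilon))$ uniformly on $U$.
\end{remark}

\section{Algorithm Design and Convergence Analysis}
By \eqref{err}, every control with $H(u)<0$ satisfies the path constraint strictly. We enforce this inequality by a barrier term \cite{FM} that vanishes away from the boundary, as in \cite{Zhang}. The approximation problem is
\begin{equation}\label{AP}
\min_{u\in U,\ H(u)<0}\ F(u)=J(u)+\beta(H(u)),\qquad\beta(s)=\Big(\frac\epsilon{|s|}-1\Big)_+^3.
\end{equation}
On $(-\infty,0)$ the function $\beta$ is $C^2$ and nondecreasing. It is zero for $s\le-\epsilon$ and tends to $+\infty$ as $s\to0$.

\subsection{Algorithm Description}
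Algorithm~\ref{alg2} uses the same two operations as the algorithm of \cite{CJLF}: a feasibility test for the approximation problem and a local NLP solve. If a Slater control is known, the test may be carried out at that control alone. No refinement follows the solve.

\begin{algorithm}[htb]
\caption{Multilevel inner approximation algorithm}\label{alg2}
\begin{algorithmic}[1]
\Require tolerances $\ea>0$ and $\es\ge0$; parameters $q$, $B$, $p$.
\State $\epsilon\leftarrow\ea/2$.
\While{problem \eqref{AP} has no feasible point}
\State $\epsilon\leftarrow\epsilon/2$.
\EndWhile
\State Apply a local solver to \eqref{AP}, with $H$ evaluated by Algorithm~\ref{alg1}, to find a feasible $u$ with
\begin{equation}\label{test}
\dist(-\nabla F(u),\cN_U(u))\le\es.
\end{equation}
\State \Return $u$ and the multipliers $\lambda_t=\beta'(H(u))\,w_t$ at the active nodes.
\end{algorithmic}
\end{algorithm}

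\subsection{Convergence Analysis}
The only further hypothesis is strict feasibility.

\begin{assumption}[\cite{FJ,CJLF}]\label{as2}
Some $u_s\in U$ and $\gamma>0$ satisfy $M(u_s)\le-\gamma$.
\end{assumption}

\begin{theorem}\label{th3}
Let Assumptions~\ref{as1} and \ref{as2} hold, let $\ea>0$ and $\es\ge0$, and put $\epsilon_*=\min\{\ea,\gamma\}$.
\begin{itemize}
\item[(i)] Algorithm~\ref{alg2} halves $\epsilon$ at most $\lceil\log_2(\ea/(2\gamma))\rceil_+$ times and then solves one NLP. This NLP has a minimizer, and each of its local minimizers satisfies \eqref{test} with $\es=0$.
\item[(ii)] Every feasible point of \eqref{AP} that satisfies \eqref{test} is an $(\es,\ea)$-KKT point of \eqref{P}, with $h(u,t)<0$ on all of $I$.
\item[(iii)] Each evaluation of $F$ and $\nabla F$ uses at most
\[
56q^2\max\Big\{1,\ \Delta(I)\Big(\frac{32B}{q!\,\epsilon_*}\Big)^{1/q}\Big\}+2q\Big\lceil\log_2\Big(1+\frac{48A}{\epsilon_*}\Big)\Big\rceil
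\]
time points. This number is $O(\ea^{-1/q})$ as $\ea\to0$, and it involves neither $\es$, nor $n_u$, nor the multipliers.
\end{itemize}
\end{theorem}
\begin{proof}
\textit{Termination}: If $\epsilon\le\gamma$, then $H(u_s)<-\gamma+\epsilon\le0$ by \eqref{err}. So $\epsilon$ is halved only while it exceeds $\gamma$. This bounds the number of halvings and shows that the final value satisfies $\epsilon_*/2\le\epsilon\le\ea/2$.

Let $u^0$ be feasible for \eqref{AP}. On the set of feasible $u$ with $F(u)\le F(u^0)$, we have $\beta(H(u))\le F(u^0)-\min_UJ$, so $H$ is bounded away from zero. This set is therefore compact, and $F$ attains its minimum. The condition $H<0$ is open, so a local minimizer $u$ satisfies $-\nabla F(u)\in\cN_U(u)$ by the definition of the normal cone. This proves (i).

\textit{KKT conditions}: Let $u$ be feasible for \eqref{AP} and satisfy \eqref{test}. Then $M(u)<H(u)<0$, which gives \eqref{K3} with strict inequality. The numbers $\lambda_t=\beta'(H(u))w_t$ are nonnegative, and by \eqref{grad}
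\[
\nabla F(u)=\nabla J(u)+\sum_{t\in\cD}\lambda_t\nabla_uh(u,t).
\]
If $\lambda_t>0$, then $\beta'(H(u))>0$ and $w_t>0$. The first inequality gives $H(u)>-\epsilon$. The second gives, by Theorem~\ref{th1},
\[
h(u,t)>H(u)-\epsilon>-2\epsilon\ge-\ea.
\]
By Carath\'eodory's theorem for cones, the vector $\sum_t\lambda_t\nabla_uh(u,t)$ is a nonnegative combination of the gradients at no more than $n_u$ of the nodes with $\lambda_t>0$. With these nodes and coefficients, padded with zero multipliers if necessary, \eqref{test} is \eqref{K1}, and \eqref{K2} holds. This proves (ii).

\textit{Cost}: Part (iii) is \eqref{N} with $\epsilon\ge\epsilon_*/2$.
\end{proof}

\begin{remark}\label{rem:multi}
Suppose there are several path constraints, or the control is piecewise smooth on finitely many fixed segments. Form one function $H$ for each constraint on each closed segment, and add the barrier terms in \eqref{AP}. The proof of Theorem~\ref{th3} carries over, and the counts in (iii) add up.
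\end{remark}

The work inside the NLP solve can also be bounded, so that no idealized solver is required when $\es>0$.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{th3}, let $U$ be convex, let $u_s$ be known, and let $\ea\le\min\{1,\gamma\}$ and $\es>0$. Put $D=J(u_s)-\min_UJ$, and let $G>0$ bound the norms of the gradients and Hessians in $u$ of $J$ and $h$ on $U\times I$. Take $p=L+3$ and $\Gamma=Cp^5\epsilon^{-2}$, where $C$ is a suitable constant depending only on $D$ and $G$. Then the projected gradient method for $F$, started at $u_s$ with step size $1/\Gamma$, produces only strictly feasible controls and reaches \eqref{test} within
\[
1+8\Gamma D\es^{-2}=O\big(1+\es^{-2}\ea^{-2}\log^5(2/\ea)\big)
\]
steps.
\end{corollary}
\begin{proof}
Let dots denote derivatives in a unit direction of $u$. Differentiating \eqref{H} twice gives
\[
\ddot H=\sum_tw_t\ddot h(u,t)+(p-1)\frac{\sum_tz_t^{p-2}(\dot h(u,t)-\dot H)^2/g(t)^2}{\sum_tz_t^{p-1}/g(t)}.
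\]
The denominator is at least $\sum_tz_t^p/g_0=4/\epsilon$. H\"older's inequality gives $\sum_tz_t^{p-2}\le|\cD|^{2/p}\le4$. Also $g(t)\ge\epsilon/(2p^2)$, and $\|\nabla H\|\le G$ by \eqref{grad}. Hence $\|\nabla^2H\|\le G+16G^2p^5/\epsilon$ on $U$.

Here $\epsilon=\ea/2$ and $H(u_s)<-\epsilon$, so $F(u_s)=J(u_s)$. Put $a=1/(1+D^{1/3})$. A feasible $u$ with $F(u)\le F(u_s)$ has $\beta(H(u))\le D$, and so $H(u)\le-a\epsilon$. On the larger set $\Omega=\{u\in U:H(u)\le-a\epsilon/2\}$, the quantities $\epsilon\beta'(H)$ and $\epsilon^2\beta''(H)$ are bounded in terms of $a$. Thus $\|\nabla F\|\le C_1/\epsilon$ and $\|\nabla^2F\|\le C_1p^5/\epsilon^2$ on $\Omega$, with $C_1$ depending only on $D$ and $G$. Set $C=C_1\max\{1,2G/a\}$.

Let $F(u)\le F(u_s)$, and let $u^+$ be the projection of $u-\nabla F(u)/\Gamma$ onto $U$. Then $\|u^+-u\|\le a\epsilon/(2G)$, so the segment from $u$ to $u^+$ lies in $\Omega$. The projection satisfies $\Gamma(u-u^+)-\nabla F(u)\in\cN_U(u^+)$. Together with the Hessian bound, this yields
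\[
F(u^+)\le F(u)-\tfrac\Gamma2\|u^+-u\|^2,\qquad\dist(-\nabla F(u^+),\cN_U(u^+))\le2\Gamma\|u^+-u\|.
\]
By induction, all iterates are feasible. A step whose result fails \eqref{test} lowers $F$ by more than $\es^2/(8\Gamma)$, and the total decrease is at most $D$.
\end{proof}

\subsection{Optimality Analysis}
Consider the problems \eqref{P} with $I=[0,1]$ that satisfy \eqref{B} and Assumptions~\ref{as1} and \ref{as2} with $\gamma=1$. A \emph{valid method} is a deterministic procedure that returns an $(\es,\ea)$-KKT point for each of them. It knows $U$, $f$, $\Phi$, $x_0$, $q$ and $B$, and it learns about $h$ through \emph{samples}. A sample at $(u,t)$ reveals $h$ and all its partial derivatives at that point. Any smooth functions $J(u)$ and $h(u,t)$ can occur, through the system $\dot x_1=1$, $\dot x_2=J(u)$, $x(0)=0$ with $\Phi=x_2$.

The proof below hides a bump between sample points, a standard device in information-based complexity \cite{Novak}. Fix a smooth function $\psi:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals $1$ on $[-\frac12,\frac12]$. Put $c_q=1/\max|\psi^{(q)}|$.

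\begin{theorem}\label{th4}
Let $0<\ea<1$ and $0\le\es\le1/2$.
\begin{itemize}
\item[(i)] Run a valid method that takes finitely many samples on the problem $U=[-1,1]$, $J=-u$, $h=u$. The number $N$ of samples taken at the control that it returns satisfies
\[
N+1\ge\tfrac12(c_qB/\ea)^{1/q}.
\]
\item[(ii)] Suppose that a valid method uses only $N$ sample times, chosen before $h$ is seen. Even if it samples every $u\in U$ at these times,
\[
N+1\ge\min\Big\{\frac1{4\sqrt{\ea}},\ \frac12\Big(\frac{c_qB}{2\es}\Big)^{1/q}\Big\},
\]
where the second entry is $+\infty$ if $\es=0$.
\end{itemize}
\end{theorem}
\begin{proof}
In both parts, the $N$ times in question avoid some interval $(c-d,c+d)\subset I$ with $d=1/(2N+2)$. Put $\eta=c_qBd^q$ and $\phi(t)=\eta\,\psi((t-c)/d)$. Then $|\phi^{(q)}|\le B$, and $\phi$ vanishes near each of these times.

(i) Let $\hat u$ be the returned control. By \eqref{K3}, $\hat u\le0$, so $\cN_U(\hat u)\subseteq(-\infty,0]$. Since $-\nabla J=1$, condition \eqref{K1} requires a positive multiplier, and then \eqref{K2} gives $\hat u\ge-\ea>-1$. Choose a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(\hat u)=1$ that vanishes near $-1$ and near every other sampled control. The constraint $u+\chi(u)\phi(t)$ belongs to the class and gives the same answer to every sample. The method therefore returns $\hat u$ for it as well. Feasibility at $t=c$ forces $\eta\le-\hat u\le\ea$, which is the claim.

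(ii) If $d<2\sqrt{\ea}$, the claim holds, so assume $\sqrt{\ea}\le d/2$. Take $U=[-1,1]^2$ and
\[
J(u)=-u_1+\tfrac12u_2^2,\qquad h_\pm(u,t)=u_1-(t-c)^2\pm u_2\phi(t).
\]
Both problems belong to the class, since $q\ge3$ and $u_s=(-1,0)$ is a Slater control. They give the same samples, so the method returns the same $u$ for both. Feasibility at $t=c$ in both problems gives $u_1+\eta|u_2|\le0$, and hence $h_\pm(u,t)\le-(t-c)^2$. By \eqref{K2}, every time with a positive multiplier satisfies $|t-c|\le d/2$. At such times $\nabla_uh_\pm=(1,\pm\eta)$.

Choose the sign $+$ if $u_2\ge0$ and the sign $-$ otherwise, and let $\Lambda$ be the sum of the multipliers for that problem. By \eqref{K1}, some $n\in\cN_U(u)$ satisfies
\[
|-1+\Lambda+n_1|\le\es,\qquad|u_2\pm\eta\Lambda+n_2|\le\es.
\]
Since $u_1\le0$, we have $n_1\le0$, and so $\Lambda\ge1/2$. No two terms in the second expression have opposite signs. Therefore $\eta\le2\es$, which is the claim.
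\end{proof}

\begin{remark}
Part (i) shows that the order in Theorem~\ref{th3}(iii) cannot be lowered. In the worst case, one exact evaluation of $H$ and $\nabla H$ has the same order of cost as certifying the feasibility of the answer. Part (ii) shows that the time points must be allowed to vary. On a mesh chosen in advance, smoothness does not improve on the order $\ea^{-1/2}$ once $\es\le\ea^{q/2}$.
\end{remark}

\section{Analytical Examples}
Both examples have $U=[-1,1]$, $I=[0,1]$ and $J(u)=-u$, and are realized by the system of Section~4.3.

\textit{Example 1 (the multiplier assumption cannot be dropped from \cite{CJLF}).} Run Algorithm~1 of \cite{CJLF} with Taylor order $3$, Bernstein degree $2$ and a smoothing parameter $\rho$ such that $\delta=(\ln3)/\rho<\ea$. Let
\[
h(u,t)=ut^2-t^3-\delta-\chi(u),
\]
where $\chi$ is smooth and nonincreasing, $\chi(-1)=1$, and $\chi=0$ on $[0,1]$. Then $B=6$, and Assumption~\ref{as2} holds with $\gamma=1+\delta$. The original problem is regular, since $\partial_uh>0$ wherever $h=0$. On an interval $[a,a+d]$ with midpoint $c$, the constraint of \cite{CJLF} is
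\[
H_{TB}=\frac1\rho\ln\sum_{j=0}^2e^{\rho b_j}+\frac{d^3}8=\frac1\rho\ln\Big(\frac13\sum_{j=0}^2e^{\rho y_j}\Big)-\chi(u)\le0,
\]
where
\[
y_0=a^2(u-a),\quad y_1=ua(a+d)-c^3+\tfrac34cd^2+\tfrac18d^3,\quad y_2=(a+d)^2(u-a-d)+\tfrac14d^3.
\]
Each of these constraints is nondecreasing in $u$.

Suppose that the first interval is $[0,\Delta]$ with $\rho\Delta^3\le1/4$, and that all others satisfy $a\ge\max\{\Delta,d\}$. This holds for every sufficiently fine uniform mesh. Put $\zeta=3\rho\Delta^3/8\le3/32$. For $u\ge0$, the first constraint reads
\[
1+e^\zeta+e^{\rho u\Delta^2-2\zeta}\le3.
\]
It holds strictly at $u=0$ and fails at $u=3\Delta/8$, so it becomes active at a unique $u^*\in(0,3\Delta/8)$. On every other interval we have $u^*\le a/2$ and $d\le2c/3$. Hence $y_0<0$, $y_2<0$ and $y_1\le(\frac12-1+\frac13+\frac1{27})c^3<0$ at $u^*$. The feasible set is thus $[-1,u^*]$, the only local solution is $u^*$, and only the first interval is active.

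The derivative of the active constraint is $w\Delta^2$, where $w=(2-e^\zeta)/3\in[\frac3{10},\frac13]$. Its multiplier is $\lambda=1/(w\Delta^2)$. The stationarity residual tested in \cite{CJLF} is therefore
\[
|-1+\lambda\,\partial_uh(u^*,\Delta/2)|=1-\frac1{4w}\ge\frac16.
\]
If $\es<1/6$, the test fails and the first interval is divided into two or more equal parts. The new mesh again satisfies our supposition. The algorithm therefore never stops, and its multipliers tend to infinity. By Theorem~\ref{th3}, Algorithm~\ref{alg2} solves the same problem with one NLP, even for $\es=0$.

\textit{Example 2 (a boundary arc).} Let $h(u,t)=u$, so that every time is a maximizer. With equal margins at all nodes, the whole fine mesh would be active. In Algorithm~\ref{alg1} every cell has $e(T)=0$, and exactly the cells of level below $m$ are bisected. Hence
\[
H(u)=u+\epsilon-\frac\epsilon4(2^m+1)^{-1/p},\qquad N(u)=2^{m+1}+1.
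\]
By \eqref{m} and Theorem~\ref{th4}(i), for small $\ea$ no valid method improves on this count by more than a factor depending on $q$.

\section{Conclusion}
Margins that decrease with the dyadic level leave few active point constraints, and Taylor-Bernstein bounds locate them at a cost of optimal order. The resulting algorithm returns a strictly feasible approximate KKT point after one local solve. It needs no assumption on the multipliers, adds no stationarity error, and uses $O(\ea^{-1/q})$ time points per evaluation. The optimality statement concerns the number of time points per control. The step count in Corollary~\ref{cor} is not claimed to be optimal, the constants have not been tuned, and no running times have been measured. A numerical comparison and the inclusion of validated integration errors are natural next steps.

\end{document}
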